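# Connectivity and Minimum Spanning Forest in Constant Adaptive Rounds with Sublinear Shuffles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much intermediate data a graph algorithm must write in the Adaptive Massively Parallel Computation (AMPC) model with $S=n^\epsilon$ space per machine. We assume that the graph is already stored as an adjacency array, and we do not count the final output. Known constant-round algorithms write about as much as the whole graph.

We give a randomized constant-round algorithm for connected components that writes $\tilde O(m/S)$ words and reads each key $O(\log^2 n)$ times per round. For $3n\le m\le n\sqrt S$, this number of writes is optimal up to polylogarithmic factors, even with polynomially many rounds and machines.

For minimum spanning forest with polynomially bounded integer weights, we give two constant-round algorithms. One makes $\tilde O(m)$ queries and $\tilde O(m/S^{1/4})$ writes. The other makes $\tilde O(mn^\delta)$ queries and $\tilde O(mn^\delta/S)$ writes, for any constant $\delta>0$.

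## 1 Introduction

In the AMPC model [2], machines adaptively query a distributed hash table, and what they write becomes readable in the next round. Behnezhad et al. [3] showed that connected components and minimum spanning forest (MSF) take $O(1)$ rounds and near-linearly many queries. Their algorithm ternarizes the graph, runs a truncated Prim search from each vertex, and contracts the result.

Their experiments point to a cost that these bounds do not isolate. Queries travel over a fast network, while shuffled data goes to durable storage. Contraction was the most expensive part of their MSF implementation, and it took about two thirds of the time when they computed components. This suggests a question.

> Once the graph is in the hash table, how much has to be shuffled at all?

A standard way to write less is to keep information only at sampled *landmarks* and recompute everything else by searching. On sparse graphs, the known methods of this kind save a factor $k$ in writes or memory and pay a factor $k$ in queries [4, 5, 9, 12]. We show that for connectivity almost none of this payment is needed, all the way to $k\approx S$, and that no further saving is possible.

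| Problem | Source | Rounds | Queries | Writes |
|---|---|---|---|---|
| Connectivity, MSF | [3] | $O(1)$ | $\tilde O(m)$ | $\tilde O(m)$ |
| Connectivity | Theorem 1 | $O(1)$ | $O(m\log^2 n)$ | $\tilde O(m/S)$ |
| MSF | Theorem 2, Part 1 | $O(\log_b n)$ | $\tilde O(bm)$ | $\tilde O(bm/S)$ |
| MSF | Theorem 2, Part 2 | $O(1)$ | $\tilde O(m)$ | $\tilde O(m/S^{1/4})$ |
| Connectivity, MSF | Theorem 3 | $n^{O(1)}$ | $n^{O(1)}$ | $\tilde\Omega(\min(m/S,\,n/\sqrt S))$ |

**Table 1.** Results in the model of Section 2. The parameter $b$ is any integer in $[2,n]$. The last row is a lower bound for $m\ge 3n$.

### 1.1 Our Contribution

**Connected components.** We keep ternarization and replace Prim's search by depth-first search in random order. In a graph of maximum degree three, the path found by this search is distributed as a path of a random even subgraph. A parity argument then shows that if every landmark searches once, each cut between connected landmarks is crossed at least once in expectation. Meanwhile, each edge is scanned by at most two searches in expectation. So $O(\log n)$ independent searches per landmark suffice, and each writes only its endpoint.

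The same analysis rules out heavily queried keys, another concern raised in [3]. Truncated Prim searches do create such keys. In a complete binary tree whose weights increase with depth, the search from depth $d$ reaches the root with probability at least $1/(d+1)$. The root is therefore visited $\Omega(n/\log n)$ times in expectation. (This tree also contradicts the $O(\log n)$ height bound for ternary treaps in [3, Lemma A.1]. The expected total query bound in [3] is unaffected, and we use neither statement.)

**Minimum spanning forest.** Searching at $b$ weight thresholds at a time gives our first bound. For the second, we use a local form of the parity argument: searches that cross a cut are likely to touch any fixed path across it. This lets us list the light edges of Karger, Klein and Tarjan [10] without testing every edge.

**Lower bound.** The lower bound is unconditional. It allows machines to write arbitrary functions of what they read, and to convey information by staying silent.

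## 2 Model

We use the AMPC model with $S=\Theta(n^\epsilon)$ for a constant $\epsilon\in(0,1)$. In one round, a machine makes $O(S)$ adaptive queries and $O(S)$ writes, each of $O(\log n)$ bits. Machines keep no state between rounds. The input and all earlier writes remain readable. We count queries and writes separately, summed over all machines and rounds.

**Input.** The graph $G$ has $m\le n^{O(1)}$ edges and no loops or isolated vertices. Each edge gives two oppositely directed *darts*. The darts are numbered $1,\dots,2m$ so that those with the same tail are consecutive. Key $i$ holds the tail of dart $i$, the index of its reverse, and its weight, an $O(\log n)$-bit integer. We do not charge for storing this array.

**Output.** Machines *emit* the answer to a stream that is never read, and emissions are not counted as writes. For connectivity, each vertex must receive a label identifying its component. For MSF, exactly the edges of the forest must be emitted. Repetitions are allowed. Our algorithms emit each item $O(\log^2 n)$ times, so writing the answers for any $q$ chosen vertices or edges would cost $\tilde O(q)$ more.

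**Conventions.** Let $r=\lceil C\log n\rceil$ for a large constant $C$, and let $a_0=\lfloor S/\log^3 n\rfloor$. When we run an algorithm on an auxiliary graph, $n$ and $S$ keep their values, and we charge for storing that graph and its output. A graph with at most $S$ edges is handled by one machine.

**Proposition 2.1 ([8]).** *Sorting and prefix sums on $N\le n^{O(1)}$ items take $O(1)$ MPC rounds and $O(N)$ communication w.h.p.*

In an AMPC simulation of these operations, each message is written once and read once. We use them to build arrays, remove duplicates, take minima within groups, and pack tasks of known cost onto machines. With this packing, our query bounds also bound the total space, up to polylogarithmic factors.

## 3 Connectivity

In this section we prove the following result. Two routine proofs are deferred to Appendix A.

**Theorem 1.** *In the model of Section 2, connected components can be computed w.h.p. in $O(1)$ rounds with $O(m\log^2 n)$ queries and $\tilde O(m/S)$ writes. Each key is read $O(\log^2 n)$ times per round.*

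### 3.1 Random Searches in Ternary Graphs

Let $K$ be a connected graph of maximum degree three, and let $T$ be a set of its leaves, called *terminals*. A *search* is a depth-first search in which each node scans its edges in a fresh, uniformly random order. It stops on visiting a terminal other than its start. Its *trace* is the path on its stack at that moment. If there is no such terminal, the search exhausts $K$. Let $p(t,t')$ be the probability that a search from $t$ stops at $t'$.

Let $\mathcal Z$ be the family of edge sets in which every non-terminal has even degree. This is a group under symmetric difference, which we write as $+$. Since degrees are at most three, each member is a vertex-disjoint union of cycles and of paths between terminals.

Let $\eta$ be uniform in $\mathcal Z$. If $|T|\ge2$, then $\eta$ uses each terminal $t$ with probability $1/2$, because adding a fixed path from $t$ to another terminal toggles whether $t$ is used.

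**Lemma 3.1.** *Suppose $|T|\ge2$. The trace of a search from $t\in T$ has the same distribution as the path of $\eta$ starting at $t$, conditioned on $\eta$ using $t$.*

*Proof.* Consider a path $\gamma=(t=v_0,\dots,v_i)$ with $i\ge1$ and $v_i\notin T$. Call an edge at $v_i$ *viable* if it begins a path to a terminal that avoids $v_0,\dots,v_{i-1}$. We show that both random paths, given that they begin with $\gamma$, continue along a uniformly random viable edge.

The path of $\eta$ always continues along a viable edge, and there are at most two. Suppose there are two, witnessed by paths $Q_1$ and $Q_2$. Then $Q_1+Q_2$ belongs to $\mathcal Z$, contains both viable edges, and contains no edge of $\gamma$. Adding it to $\eta$ is a bijection that exchanges the two continuations.

For the search, we claim that the trace always takes the first viable edge in the order at $v_i$. Suppose instead that an earlier edge begins a witness path $Q$. Consider the moment when the search is about to take the next edge of the trace. The stack is $\gamma$, all other visited nodes are finished, and all neighbors of finished nodes are visited. The second node of $Q$ has been visited and is not on the stack, so it is finished. By induction along $Q$, the terminal at its end has been visited. The search would then have stopped, which proves the claim.

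Thus the event that the trace begins with $\gamma$ depends only on the orders at $v_1,\dots,v_{i-1}$. The order at $v_i$ is independent of these. ∎

**Lemma 3.2.** *Suppose $T\neq\emptyset$, and run one search from each terminal.*

1. *For distinct terminals, $p(t,t')=p(t',t)$.*
2. *Let $A\subset T$, and let $Q$ be any path from $A$ to $T\setminus A$. The expected number of traces from $A$ that end in $T\setminus A$ and share a node with $Q$ is at least $1$.*
3. *For each edge $e$, the expected number of searches that scan $e$ lies in $[1,2]$.*

*Proof.* By Lemma 3.1, $p(t,t')$ is twice the probability that $\eta$ joins $t$ to $t'$. This gives (1).

For (2), the number of paths of $\eta$ between $A$ and $T\setminus A$ has the same parity as the number of used terminals in $A$. Adding $Q$ changes this parity. The paths that share no node with $Q$ are the same in $\eta$ and $\eta+Q$. Hence at least one of these two sets has a path between $A$ and $T\setminus A$ that meets $Q$. Both sets are uniform in $\mathcal Z$, so $\eta$ has at least $1/2$ such paths in expectation. By Lemma 3.1, the expected number of such traces is twice as large.

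For (3), subdivide $e$ by a node $v$ and attach a new terminal $y$ to $v$. Let $p'$ denote the stopping probabilities in this graph. By (1), $\sum_{t\in T}p'(t,y)=\sum_{t\in T}p'(y,t)=1$. The searches from $t$ in the two graphs agree until the first scans $e$ and the second enters $v$. From $v$, the second reaches $y$ with probability at least $1/2$. Therefore
$$p'(t,y)\le\Pr[\text{the search from } t \text{ scans } e]\le 2p'(t,y),$$
and we sum over $t$. ∎

Part (2) allows a Borůvka-style analysis of independent searches.

**Lemma 3.3.** *Let $T_0\subseteq T$, possibly empty, and suppose $|T|\le n^{O(1)}$. Run $r$ searches from each terminal outside $T_0$, and join the two ends of each trace. W.h.p., the resulting graph on $T$ is connected after $T_0$ is contracted.*

### 3.2 The Algorithm

We use an implicit ternarization $H$ of $G$. Dart $i$ has three nodes: a *leaf* $l_i$, a *hook* $h_i$, and a node $x_i$. We add the edges $l_ih_i$ and $h_ix_i$, and also $x_ih_{i+1}$ when darts $i$ and $i+1$ have the same tail. Each vertex of $G$ thus becomes a tree, its *gadget*. An edge of $G$ with darts $i,j$ becomes the edge $x_ix_j$. The graph $H$ has maximum degree three, and a node's neighbors can be found with $O(1)$ queries.

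Our terminals, called *landmarks*, are random leaves of $H$. Sampling *at rate $q$* means taking each leaf independently with probability $q$.

**Lemma 3.4.** *Let $H'$ be a subgraph of $H$ in which every non-isolated hook keeps its leaf edge. Suppose the landmarks include a sample at rate $1/a$ that is independent of $H'$. A search in $H'$ from a given node, even with a prescribed first edge, visits more than $20ar$ nodes with probability at most $e^{-r}$.*

In each of our algorithms only polynomially many searches can arise, and their coins can be fixed in advance. So w.h.p. they all obey this bound. We abort otherwise, and analyze the untruncated searches. Let $\ell_0=20a_0r$.

> **Algorithm 1. Components($G$)**
>
> 1. Sample landmarks at rate $1/a_0$ and write them.
> 2. Run $r$ searches from each landmark. Write the two ends of each trace as an edge of a graph $G'$.
> 3. Label the components of $G'$ recursively. A landmark with no edge in $G'$ takes its own index as its label.
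> 4. Run $r$ new searches from each landmark. On visiting the first leaf of a gadget, emit the starting landmark's label for that vertex.
> 5. For each power of two $k$ with $2\le k\le2\ell_0$, let each non-landmark leaf start a search with probability $\min(1,r/k)$. Abandon it if it meets a landmark or exceeds $k$ nodes. If it exhausts its component, label that component's vertices with its smallest leaf index.

Labels are tagged with the recursion depth at which they were created, so different components get different labels.

*Proof of Theorem 1.* Consider a component of $H$ that contains a landmark. By Lemma 3.3, its landmarks receive one label. By Lemma 3.2(3) and independence, Step 4 misses a given leaf with probability at most $e^{-r}$.

One third of the nodes in any component are leaves. So w.h.p. a component without landmarks has $s\le\ell_0$ nodes. Step 5 finds it w.h.p. at the scale $k\in[s,2s)$. This proves correctness.

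Assign $a_0$ consecutive leaves to each machine. W.h.p. a machine holds $O(\log n)$ landmarks, so Steps 2 and 4 cost it $O(r\ell_0\log n)=O(S)$ queries. At scale $k$ it starts $O(a_0r/k+\log n)$ searches, so Step 5 also costs it $O(S)$.

Steps 1 and 2 write $O(m\log^4n/S)$ words, which also bounds the size of $G'$. Steps 4 and 5 only emit. The recursion therefore has constant depth, and each level takes $O(1)$ rounds.

It remains to bound the load on keys. Given the landmarks, the number of searches in Steps 2 and 4 that scan an edge $e$ is a sum of independent indicators with mean at most $4r$. It is $O(\log n)$ w.h.p.

For Step 5, let $q_x$ be the probability that a search from leaf $x$, with no terminals present, scans $e$ while it has visited at most $k$ nodes. Apply Lemma 3.2(3) to an imaginary terminal set sampled at rate $1/k$. Taking expectations gives
$$\sum_x \frac1k\Big(1-\frac1k\Big)^k q_x\le2,\qquad\text{so}\qquad\sum_xq_x\le8k.$$
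Thus at most $8r$ searches scan $e$ in expectation at each scale. W.h.p., $O(\log^2n)$ do so over all scales.

A search reads a dart's record or landmark flag only when it scans one of $O(1)$ nearby edges. Every other step reads each key $O(1)$ times per round. This proves the bounds on load and queries. It also shows that each label is emitted $O(\log^2n)$ times, so storing the outputs of the recursive calls takes $\tilde O(m/S)$ writes. ∎

## 4 Minimum Spanning Forest

**Theorem 2.** *In the model of Section 2, a minimum spanning forest can be computed w.h.p.:*

1. *in $O(\log_b n)$ rounds with $\tilde O(bm)$ queries and $\tilde O(bm/S)$ writes, for any integer $2\le b\le n$;*
2. *in $O(1)$ rounds with $\tilde O(m)$ queries and $\tilde O(m/S^{1/4})$ writes.*

Give the edges of $H$ distinct integer weights in $[1,n^{O(1)}]$. Leaf edges come first, then the other gadget edges, then the edges of $G$ in order of weight. Ties are broken by index. The MSF of $H$ consists of the gadgets together with an MSF of $G$. Let $H_\theta$ be the subgraph of edges of weight at most $\theta$.

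An MSF edge $e$ joins two components of $H_{w(e)-1}$, which we call its *sides*. Given a set of landmarks, call $e$ *major* if both sides contain a landmark, and *minor* otherwise.

**Lemma 4.1.** *Suppose landmarks are sampled at rate at least $1/a_0$. One round with $\tilde O(m)$ queries and no writes suffices, w.h.p., to emit a subset of the MSF of $G$ that contains all its minor edges. Each edge is emitted $O(\log n)$ times.*

*Proof.* Choose starting leaves as in Step 5 of Algorithm 1, now among all leaves. At scale $k$, run Prim's algorithm for $k$ steps. Emit the $i$-th added edge if $i>k/2$, the edge belongs to $G$, and it is heavier than all edges added before it.

A run emits $e$ exactly when $e$ is an MSF edge of $G$ and the run starts in a side of $e$ whose number of nodes lies in $(k/2,k]$. For a side with at most $\ell_0$ nodes, at least one such run occurs w.h.p. For any side, $O(\log n)$ occur. There are fewer than $2n$ sides, and w.h.p. each one without a landmark has at most $\ell_0$ nodes. The cost per machine is as in Step 5. ∎

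It remains to find the major edges.

### 4.1 Theorem 2 (Part 1)

Give each landmark a random priority. Let $\lambda_\theta(t)$, the *leader* of $t$, be the landmark of smallest priority in its component of $H_\theta$. The *history* of $t$ lists the thresholds at which its leader changes, together with the new leaders.

Order the landmarks by when they join the component of $t$. Each change of leader gives a new prefix minimum in this order. So w.h.p. every history has length $O(\log n)$.

**Lemma 4.2.** *For landmarks sampled at rate $1/a$, where $1\le a\le a_0$, all histories can be computed w.h.p. in $O(\log_bn)$ rounds with $\tilde O(bm)$ queries and $\tilde O(bm/a)$ writes.*

*Proof.* Let $U=b^h$ bound the weights, with $h=O(\log_bn)$. At level $j$, split $(0,U]$ into $b^j$ equal intervals. Call $t$ *active* in $I=(x,y]$ if $\lambda_x(t)\ne\lambda_y(t)$. We maintain the values $\lambda_x(t),\lambda_y(t)$ for all active pairs $(I,t)$. There are $\tilde O(m/a)$ such pairs per level.

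At level $0$ we have $\lambda_0(t)=t$. Steps 2 and 3 of Algorithm 1 give the components, and hence $\lambda_U$.

To refine $I$, consider each of its $b-1$ internal division points $\theta$. Every landmark $t$ active in $I$ runs $r$ searches in $H_\theta$. If a search ends at an active landmark $t'$, add the edge $tt'$ to a graph $\Gamma_{I,\theta}$. If $t'$ is inactive, add an edge from $t$ to $\lambda_y(t)$ instead. In that case $\lambda_\theta(t')=\lambda_y(t')=\lambda_y(t)$, so the two ends are again connected in $H_\theta$.

Apply Lemma 3.3 to the component of $H_\theta$ containing $t$, with $T_0$ its inactive landmarks. If $T_0$ is empty, then $\Gamma_{I,\theta}$ connects all its landmarks. Otherwise $\Gamma_{I,\theta}$ connects $t$ to $\lambda_y(t)$, which is then its leader. In both cases $\lambda_\theta(t)$ is the vertex of smallest priority connected to $t$ in $\Gamma_{I,\theta}$. We compute these vertices by applying Theorem 1 to the disjoint union of all the graphs $\Gamma_{I,\theta}$.

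A landmark inactive in $I$ is inactive in its subintervals, so we now know the table for the next level. Each level takes $O(1)$ rounds and $\tilde O(bm/a)$ searches of $\tilde O(a)$ queries each. Level $h$ gives the histories. ∎

An edge is major exactly when its weight appears in a history. We apply Lemma 4.2 with $a=a_0$, write these weights, and let each edge of $G$ look up its own weight. Together with Lemma 4.1, this proves Part 1.

### 4.2 Theorem 2 (Part 2)

For a forest $F$, let $w_F(s,s')$ be the largest weight on the path from $s$ to $s'$, or $\infty$ if there is no path. An edge $ss'$ is *light* if its weight is less than $w_F(s,s')$. Every MSF edge is in $F$ or is light. We use the following sampling lemma.

**Proposition 4.3 ([10]).** *Take a multigraph with $N$ vertices and distinct weights. Sample each edge with probability $q$, and let $F$ be the MSF of the sample. The number of light edges is stochastically dominated by the number of $q$-biased coin flips needed to obtain $N$ heads.*

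Let $a$ be the largest power of two with $a^4\le a_0$, and let $J=3\log_2a$. Sample $L_J$ at rate $1/a^4$. For $j=J-1,\dots,0$, obtain $L_j$ from $L_{j+1}$ by adding a fresh sample at rate $1/(2^ja)$. Searches use $L_0$ as terminals. Members of $L_J$ are called *centers*, and major edges are now defined with respect to them.

**Cells.** Let $R$ be the forest of minor edges of $H$. By Kruskal's rule, $R$ is the MSF of $H$ with all centers identified. Each tree of $R$, called a *cell*, contains at most one center. Let $c(x)$ be the center in the cell of $x$, or $\bot$ if the component of $x$ has no center. The major edges form the MSF of the contracted graph $H/R$.

Until it reaches a center, Prim's algorithm from $x$ adds only edges of $R$, by the cut property. It therefore stays in the cell of $x$. It visits the leaf of each new hook immediately, and hooks make up at least a seventh of any connected set of three or more nodes (Appendix A). So w.h.p. it reaches $L_j$ or exhausts its component within $O(2^jar)$ steps.

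Let each member of $L_j\setminus L_{j+1}$ run Prim's algorithm and write a pointer to the first member of $L_{j+1}$ it finds. Following at most $J$ pointers then gives $c$ on all of $L_0$. This takes $O(1)$ rounds, $\tilde O(m)$ queries and $\tilde O(m/a)$ writes. Afterwards, any value $c(x)$ can be found with $\tilde O(a)$ queries, by running Prim's algorithm until it reaches $L_0$.

**Clusters.** Sample each edge of $H$ with probability $1/a$, and find the centers of its ends. Compute the MSF $F$ of this sample in $H/R$ using Part 1 with $b=a$. There are $\tilde O(m/a^4)$ centers, so by Proposition 4.3 there are $\tilde O(m/a^3)$ light edges w.h.p.

Imagine adding the edges of $F$ in increasing order. Each edge merges two sets of centers. Apply Lemma 4.2 to $F$ with every leaf a landmark and $b=a$. At each merge, call the set $A$ whose leader changes a *cluster*, and let $\theta_A$ be the weight of the merging edge. The components of $F$, including isolated centers, are also clusters, with $\theta_A=\infty$. Each center lies in $O(\log n)$ clusters, which can be read from its history. Computing $F$ and the clusters takes $O(1)$ rounds, $\tilde O(m)$ queries and $\tilde O(m/a)$ writes.

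For a cluster $A$, let $V_A=\{x:c(x)\in A\}$. Let $H^A$ consist of the edges of $H$ lighter than $\theta_A$, and let $\partial_A$ be the edges of $H^A$ that leave $V_A$.

Every edge of $\partial_A$ is light, since $w_F(s,s')\ge\theta_A$ for $s\in A$ and $s'\notin A$. Conversely, any two centers $s,s'$ are separated by a cluster with $\theta_A=w_F(s,s')$. So the light edges are exactly $\bigcup_A\partial_A$, and $\sum_A|\partial_A|=\tilde O(m/a^3)$.

> **Algorithm 2. ListLightEdges**, run for all clusters $A$ in parallel
>
> 1. Run $r$ searches in $H^A$ from each landmark in $V_A$. Write the traces that end outside $V_A$, and let $Y_A$ be the set of their nodes.
> 2. For each $y\in Y_A$ and each edge $f$ at $y$ in $H^A-\partial_A$, run $r$ searches in $H^A-\partial_A$ from $y$ with first edge $f$. Recognize $\partial_A$ by evaluating $c$ at the neighbors of each visited node.
> 3. Write every edge of $\partial_A$ incident to a node visited in Step 2.

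**Lemma 4.4.** *W.h.p., Algorithm 2 takes $O(1)$ rounds, $\tilde O(m)$ queries and $\tilde O(m/a)$ writes.*

*Proof.* The graphs $H^A$ and $H^A-\partial_A$ are independent of the fresh sample in $L_0$. A leaf and its hook lie in the same cell, so Lemma 3.4 applies to both graphs.

Step 1 runs $\tilde O(m/a)$ searches of $\tilde O(a)$ queries each. A written trace contains an edge of $\partial_A$. By Lemma 3.2(3) and a Chernoff bound, $\tilde O(m/a^3)$ traces are written. They contain $\tilde O(m/a^2)$ nodes.

Step 2 therefore runs $\tilde O(m/a^2)$ searches. Each makes $\tilde O(a^2)\le S$ queries and writes $\tilde O(a)$ edges. ∎

**Lemma 4.5.** *W.h.p., Algorithm 2 writes every light edge.*

*Proof.* Fix the landmarks, the clusters, and an edge $e=uv\in\partial_A$ with $u\in V_A$. When the centers are identified, $e$ closes a cycle with the paths of $R$ from $u$ to $c(u)$ and from $v$ to $c(v)$. All edges on these paths are lighter than $e$ and stay within their cells. Thus $u$ and $v$ lie in different components of $H^A-\partial_A$, each containing a landmark.

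For the analysis, attach new terminal leaves $u'$ and $v'$ to $u$ and $v$ in $H^A-\partial_A$. Run a search from each, remove the new leaves from the two traces, and join the traces by $e$. This gives a random path $Q$ in $H^A$ from a landmark in $V_A$ to one outside $V_A$. It is independent of $Y_A$.

By Lemma 3.2(2), $Y_A$ misses any fixed path of this kind with probability at most $e^{-r}$. By Markov's inequality, with probability at least $1-2e^{-r}$ the set $Y_A$ satisfies
$$\Pr_Q[Q\text{ meets }Y_A]\ge1/2.$$

Fix such a $Y_A$. If it contains $u$ or $v$, then $e$ is written. Otherwise, split every node of $Y_A$ into one terminal leaf for each of its edges in $H^A-\partial_A$. Whenever $Q$ meets $Y_A$, one of the searches from $u',v'$ now stops at a split leaf. By Lemma 3.2(1),
$$\sum_{\text{split leaves }t}\big(p(t,u')+p(t,v')\big)\ge1/2.$$

A search from a split leaf can be coupled with the corresponding search in Step 2 until it stops or first visits $u$ or $v$. So the probabilities that the searches in Step 2 visit $u$ or $v$ sum to at least $r/2$. These searches are independent, so $e$ is missed with probability at most $e^{-r/2}$. ∎

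Finally, apply Part 1 with $b=a$ to $F$ together with the light edges. The result is the set of major edges, and we emit those that belong to $G$. Lemma 4.1 supplies the minor edges. Since $a=\tilde\Theta(S^{1/4})$, this proves Part 2.

## 5 Lower Bound

**Theorem 3.** *Let $m\ge3n$. Consider a randomized algorithm for connectivity or MSF, in the model of Section 2, that uses $n^{O(1)}$ rounds and machines. Suppose that on every simple graph with at most $n$ vertices and $m$ edges, with probability at least $2/3$, it is correct and makes at most $W$ writes. Then*
$$W=\Omega\!\left(\frac{\min(m/S,\;n/\sqrt S)}{\log^3n}\right).$$

We encode the parity of $k$ bits as connectivity and hide each bit inside cliques. A machine can then find only a few bits, apart from a small set whose locations the writes may reveal.

**The instances.** We may assume that $W\ge1$ and that each machine makes at most $S$ queries per round. Let $d=\lfloor\min(m/n,\sqrt S)\rfloor$, $D=\binom d2$ and $k=\lfloor n/(4d)\rfloor$.

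For $i\in\mathbb Z_k$ and $c\in\{0,1\}$, take cliques $K_{i,c}$ and $K'_{i,c}$, each with vertices numbered $1,\dots,d$. Join vertex $1$ of $K'_{i,c}$ to vertex $1$ of $K_{i+1,c}$.

An instance is specified by bits $z_i$ and pairs $u_i=\{x,y\}\subseteq[d]$. For each $i$, delete the edge $xy$ from its four cliques. Then, for both values of $c$, join $x$ and $y$ in $K_{i,c}$ to $y$ and $x$, respectively, in $K'_{i,c\oplus z_i}$. New darts take the array positions of the deleted ones. The graph has at most $n$ vertices and fewer than $m$ edges.

Let $s_c$ be vertex $1$ of $K_{0,c}$. Then $s_0$ and $s_1$ are connected exactly when $z$ has odd parity. For MSF, give all these edges weight $1$ and add an edge $s_0s_1$ of weight $2$.

A query *finds* $i$ if it reads a position modified for index $i$. With $u$ fixed, a sequence of queries depends on $z$ only through the indices it finds.

**Transcripts.** Fix the algorithm's coins so that it succeeds on at least $2/3$ of the pairs $(u,z)$. A *task* is a machine in a particular round. A *transcript* $\tau$ lists at most $W$ writes and the tasks that made them. There are at most $2^\Lambda$ transcripts, for an integer $\Lambda=O(W\log n)$. Given $\tau$, we can run any task on any instance, answering its queries about earlier writes from $\tau$ and stopping it after $S$ queries.

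**Lemma 5.1.** *There is $\omega=O(S/D+\log n)$ such that the following holds for each $z$, with probability at least $11/12$ over uniform $u$. For every transcript $\tau$ there is a set $B$ of at most $2\Lambda$ indices such that every task, run with $\tau$ on any instance $(u,z\oplus e_i)$, finds at most $2\omega$ indices outside $B$.*

*Proof.* A *trial* is a choice of a task and an index $i$. There are at most $2^\rho$ trials, for an integer $\rho=O(\log n)$. Set $\omega=\lceil6S/D\rceil+\rho+5$.

Fix $\tau$ and a sequence of $t$ trials, and run them in order. If they find at least $x$ distinct indices, then $u$ is determined by the times of the first $x$ new finds and by the other $k-x$ coordinates of $u$. For $x=\Lambda+t\omega$, this event has probability at most
$$\binom{tS}{x}D^{-x}\le\Big(\frac{etS}{xD}\Big)^x\le2^{-x}.$$
A union bound over transcripts, sequences and $t\ge1$ gives failure probability at most $\sum_t2^{-5t}<1/12$.

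Suppose no such event occurs. Start with $B=\emptyset$. While some trial finds more than $2\omega$ indices outside $B$, add all its finds to $B$. After $t\ge1$ steps, $2\omega t<|B|<\Lambda+\omega t$. Hence $\omega t<\Lambda$ and $|B|<2\Lambda$. ∎

*Proof of Theorem 3.* By averaging, fix $u$ so that the algorithm succeeds and the conclusion of Lemma 5.1 holds for a set $\mathcal C$ of at least $\frac7{12}2^k$ strings $z$. At least $k2^k/12$ hypercube edges have both ends in $\mathcal C$.

Let $\mathcal C_1$ be the odd strings in $\mathcal C$, and let $s(z)$ count the neighbors of $z$ in $\mathcal C$. Then $|\mathcal C_1|\ge2^k/12$, and the average of $s$ over $\mathcal C_1$ is at least $k/6$.

Give each $z\in\mathcal C_1$ the *description* $\sigma=(\tau,B,z|_B,\alpha)$. Here $\tau$ is its transcript, $B$ comes from Lemma 5.1, and $\alpha$ is the common label of $s_0,s_1$. For MSF, omit $\alpha$. There are $2^{O(W\log^2n)}$ descriptions.

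A task run with $\tau$ *deviates* if its writes differ from those in $\tau$, or if it emits a label other than $\alpha$ for $s_0$ or $s_1$. For MSF, the second condition is that it emits $s_0s_1$. Let $X_\sigma$ contain the strings that agree with $z$ on $B$ and on which no task deviates. Then $z\in X_\sigma$.

No even string in $\mathcal C$ lies in $X_\sigma$. Otherwise, by induction over rounds, its true transcript would be $\tau$, and its output would be wrong.

Now take $i\notin B$ with $z\oplus e_i\in\mathcal C$. Some task deviates on $z\oplus e_i$. Let $I_i$ be the indices outside $B$ that it finds. Then $|I_i|\le2\omega$, and $i\in I_i$ because the task does not deviate on $z$. Any string of $X_\sigma$ that agrees with $z$ on $I_i\setminus\{i\}$ must also agree with it at $i$.

Following Paturi, Pudlák and Zane [14], generate a string of $X_\sigma$ by setting the coordinates outside $B$ in random order. Choose each bit uniformly among the values that still extend to a member of $X_\sigma$. Along the choices leading to $z$, coordinate $i$ is forced whenever it comes last in $I_i$. This has probability at least $1/(2\omega)$. By Jensen's inequality, we generate $z$ with probability at least
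$$2^{-(k-|B|)+(s(z)-|B|)/(2\omega)}\ge2^{-k+s(z)/(2\omega)}.$$

These probabilities sum to at most $1$ for each description. Summing over descriptions and applying Jensen's inequality again gives
$$2^{O(W\log^2n)}\ge2^{-k}\sum_{z\in\mathcal C_1}2^{s(z)/(2\omega)}\ge\frac1{12}\,2^{k/(12\omega)}.$$
Since $d^2\le S$, we have $k/\omega=\Omega(nd/(S\log n))$, and the theorem follows. ∎

## 6 Related Work

**Adaptive massively parallel algorithms.** Latypov et al. [13] reduced the total space for constant-round connectivity to $O(m+n\log^{(k)}n)$ in expectation, for every constant $k$. Their query bound is smaller than ours, but they also write contracted graphs of linear size. Charikar, Ma and Tan [6] proved lower bounds on AMPC rounds. The reduction from MSF to connectivity at several thresholds appears in Andoni et al. [1].

**Landmarks and write-efficient algorithms.** Connecting landmarks by independent searches is due to Broder et al. [5], who used random walks. Kosowski [12] improved their time–space trade-off. The closest earlier work on our question is the implicit decomposition of Ben-David et al. [4], which uses $O(n/k)$ writes and $O(kn)$ operations on bounded-degree graphs. Gu, Obeya and Shun [9] extended it to MSF using Prim searches to sampled centers, as in our cells.

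**Tools.** On the hexagonal lattice, the correspondence between depth-first exploration and loop configurations appears in Sheffield [15]. Khristoforov and Smirnov [11] use uniform even subgraphs with prescribed odd points to study percolation. Lemma 3.1 is a form of this correspondence for arbitrary ternary graphs. The two-lane encoding of parity is standard [7]. Setting aside the coordinates in $B$ is in the spirit of presampling [16].

## 7 Conclusion and Open Problems

For graphs with $3n\le m\le n\sqrt S$, connectivity requires $\tilde\Theta(m/S)$ writes. This bound is achievable in constant rounds with near-linear queries and polylogarithmic load on every key.

For MSF we do not obtain all these guarantees at once. Taking $b=\lceil\log n\rceil$ in Theorem 2 gives $\tilde O(m)$ queries and $\tilde O(m/S)$ writes in $O(\log n/\log\log n)$ rounds. In constant rounds, we lose either $n^\delta$ in both costs or about $S^{3/4}$ in writes. Removing these losses, and bounding the load on keys for MSF, remain open. We have also not tested whether the saved writes outweigh the extra logarithmic factors in practice.

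## A Deferred Proofs from Section 3

*Proof of Lemma 3.3.* Reveal the searches in $r$ passes, each with one search per terminal outside $T_0$. Suppose there are $c\ge2$ classes before a pass, with $T_0$ contained in one class. At least $c-1$ classes are disjoint from $T_0$.

For each such class, Lemma 3.2(2) shows that the probabilities that its searches end outside it sum to at least $1$. By independence, some search does so with probability at least $1-1/e$. The number of classes drops by at least half the number of classes with such a search. So the new count $c'$ satisfies $\mathbb E[c'-1]\le0.7(c-1)$. After $r$ passes, more than one class remains with probability at most $0.7^r|T|$. ∎

*Proof of Lemma 3.4.* Deleting the hooks from $H$ leaves components with at most two nodes. A connected set of at least three nodes with $h$ hooks therefore has at most $h+2\cdot3h=7h$ nodes.

Consider any hook the search visits, other than the first. It is entered through a non-leaf edge, and its leaf is unvisited. Given the past, with probability at least $1/(2a)$ that leaf is a landmark and is the next new node visited. The search then stops.

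A search that visits more than $20ar$ nodes has survived at least $(20ar-1)/7-1\ge2ar$ such trials. This has probability at most $(1-1/(2a))^{2ar}\le e^{-r}$. ∎
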